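# Sparse Representations, Simulation and Likelihood for Exponential-Mixture Covariance Models on Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance models based on the resistance metric produce dense matrices, whose standard treatment has cubic cost. We show that, on every planar linear network, the completely monotone isotropic models and the non-stationary models of Alegría (2026) have sparse approximate square roots that can be found quickly. Let $n$ count the vertices and the sites, and suppose that the inverse accuracy and the scale ratios of the network and the model are bounded by a power of $n$. Then each site needs only $n^{o(1)}$ independent normal variables. Counting exact arithmetic operations and evaluations of the model, simulation with a prescribed total variation error has expected cost $n^{1+o(1)}$. The likelihood and the kriging equations can be computed to the same accuracy, with high probability, at expected cost $n^{3/2+o(1)}$. No bound on the vertex degrees and no smoothness of the range function are required.

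## 1 Introduction

Gaussian random fields (GRFs) on networks describe measurements along streets and rivers, and the latent intensities of events occurring on them (Møller and Rasmussen, 2024). Here a linear network $\mathcal L$ is a connected finite union of line segments in the plane that meet only at endpoints. In particular, it is a planar graph.

Anderes et al. (2020) proved that every completely monotone function of the resistance metric $d_R$ is a covariance function on $\mathcal L$. Alegría (2026) added a family with spatially varying variance and range. These models are expensive to use. At $N$ sites, the standard route to simulation, likelihood and kriging takes $O(N^3)$ operations; see Bolin and Simas (2026, Section 4.2). The Markov property that makes other network models tractable is in general incompatible with isotropy (Bolin et al., 2023).

For simulation, Alegría et al. (2024) and Alegría (2026, Section 4.1) superpose independent copies of a non-Gaussian elementary field. Each copy is cheap, but the sum becomes Gaussian only through the central limit theorem.

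In Euclidean spaces, high accuracy at low cost is provided by the fast Gauss transform (Greengard and Strain, 1991), hierarchical matrices (Bebendorf and Hackbusch, 2003) and sparse Cholesky factors (Schäfer et al., 2021). Their guarantees rest on low dimension or uniform ellipticity. A network with arbitrary degrees and edge lengths offers neither.

We prove that both families of network models nevertheless have sparse approximate square roots. Let $n$ count vertices and sites, and let $1/\varepsilon$ and the scale ratios defined in Section 2 be polynomial in $n$. In exact arithmetic, the field can then be simulated within total variation distance $\varepsilon$ in $n^{1+o(1)}$ expected operations, preprocessing included. This exponent cannot be lowered. A randomized algorithm evaluates the likelihood in $n^{3/2+o(1)}$ expected operations, which is the exponent of nested dissection for planar Markov models (Lipton et al., 1979). To our knowledge, no subquadratic bound at this accuracy was previously available for either task on general linear networks.

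The proof starts from a sparse Euclidean embedding of $\sqrt{d_R}$. This alone is not enough. Expanding a nonlinear function of the embedding produces too many monomials, and for arbitrary point sets of polylogarithmic dimension the corresponding kernel problem is conditionally hard (Alman et al., 2020). The additional ingredient is a packing inequality derived from Foster's theorem. It shows that the covering numbers of finite-dimensional projections of a resistance embedding grow only quadratically in the resolution.

Section 2 fixes the models and the notation. Section 3 states the main theorem and its two ingredients. Section 4 treats simulation and likelihood, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Resistance metric and covariance models

Let $s_1,\dots,s_N$ be distinct sites, $N\ge2$. Declaring them vertices does not change $d_R$ (Anderes et al., 2020). We obtain a connected simple planar graph $H$ with $n$ vertices, in which the conductance of an edge is the reciprocal of its length.

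Let $\mathbf L$ be the Laplacian of $H$ and fix a vertex $o$. Delete row and column $o$, invert, and pad with zeros to obtain $\mathbf G$. Then
$$d_R(s,t)=\mathbf G(s,s)+\mathbf G(t,t)-2\mathbf G(s,t).$$
For any vertices $v_1,\dots,v_q$, the Schur complement of $\mathbf L$ onto them is the Laplacian of a network with conductances $c_{ij}\ge0$ and the same resistances. The Dirichlet principle and the theorem of Foster (1949) give
$$\sum_{i<j}c_{ij}[u(v_i)-u(v_j)]^2\le u^\top\mathbf Lu\quad(u\in\mathbb R^n),\qquad \sum_{i<j}c_{ij}\,d_R(v_i,v_j)=q-1.\tag{2.1}$$

Variances only rescale rows and columns, so we work with the correlation matrix
$$\mathbf\Sigma=\big[\kappa(s_i,s_j;d_R(s_i,s_j))\big]_{i,j=1}^N.$$
Throughout, $\kappa$ has one of two forms.

- **(I)** $\kappa(s,t;d)=\varphi(d)$, where $\varphi$ is non-constant and completely monotone on $[0,\infty)$, with $\varphi(0)=1$.
- **(II)** For an arbitrary function $a:\mathcal L\to(0,\infty)$ and a probability measure $F$ on $(0,\infty)$,
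$$\kappa(s,t;d)=\int_0^\infty\frac{[a(s)a(t)]^{1/4}}{\sqrt{[a(s)+a(t)]/2+wd}}\,\mathrm dF(w).$$

Form (II) is the correlation function in Theorem 3.1 of Alegría (2026). Both forms are exponential mixtures:
$$\kappa(s,t;d)=\int g_\theta(s)g_\theta(t)e^{-\lambda_\theta d}\,\mu(\mathrm d\theta),\qquad \int g_\theta(s)^2\mu(\mathrm d\theta)=1.\tag{2.2}$$
For (I), this is Bernstein's theorem, with $g_\theta=1$. For (II), take $\theta=(u,w)$, $\lambda_\theta=uw$, $g_\theta(s)=a(s)^{1/4}e^{-ua(s)/2}$ and $\mu(\mathrm d\theta)=(\pi u)^{-1/2}\mathrm du\,\mathrm dF(w)$. Since $xe^{-x/2}\le1$, (2.2) implies
$$|\kappa(s,t;(1+\eta)d)-\kappa(s,t;d)|\le|\eta|,\qquad|\eta|\le1/2.\tag{2.3}$$

Choose the unit of length so that the smallest resistance distance between distinct vertices is $1$. Let $\varrho\ge2$ bound the following *scale ratios*:

- the largest resistance distance between vertices;
- $\max_ia(s_i)/\min_ia(s_i)$, in case (II);
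- $\max_i[1-\kappa(s_i,s_i;1)]^{-1}$, which is needed only in Section 4.

For $0<\varepsilon\le1/2$, put
$$\Lambda=\log(n\varrho/\varepsilon),\qquad M=\exp\big(c_0\Lambda^{2/3}\log\Lambda\big)=(n\varrho/\varepsilon)^{o(1)}.$$
All constants are absolute, and $c_0$ may increase between occurrences. Replacing $\varepsilon$ by $e^{-O(\Lambda)}$ changes only these constants.

An *operation* is an exact arithmetic operation, comparison or square root, a draw of a uniform or normal variable, or an evaluation of $\kappa$.

## 3 Sparse covariance factors

### 3.1 Main result

**Theorem 3.1.** *Consider any linear network, any sites and any model of form (I) or (II). A randomized algorithm computes, in at most $nM$ expected operations, a real matrix $\mathbf\Phi$ with $N$ rows and at most $M$ nonzero entries in each row, such that*
$$\max_{i,j}\big|\mathbf\Sigma_{ij}-(\mathbf\Phi\mathbf\Phi^\top)_{ij}\big|\le\varepsilon.$$

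The proof is in Appendix A. The bounds on error and sparsity hold for every output. The algorithm evaluates $\kappa$ but never needs the mixing measure.

### 3.2 Stochastic representation

Let $\mathbf\Psi$ be a matrix with rows $\psi(v)$, indexed by the vertices, such that
$$\tfrac12\mathbf G\preceq\mathbf\Psi\mathbf\Psi^\top\preceq\tfrac32\mathbf G.\tag{3.1}$$
Let $\xi$ be a standard normal vector, with law $\mathrm P$. In the Hilbert space $L^2(\mu\otimes\mathrm P)$, consider the unit vectors
$$Y(s)=g_\theta(s)\exp\big\{\mathrm i\sqrt{2\lambda_\theta}\,\psi(s)^\top\xi\big\}.$$
This is a non-stationary version of the spectral elementary field of Alegría et al. (2024). We decompose it rather than average copies of it.

For a subspace $E$ with orthogonal projection $P_E$, let $\Pi_E$ integrate out the component of $\xi$ orthogonal to $E$. Then $\Pi_E$ is an orthogonal projection, and
$$\langle\Pi_EY(s),Y(t)\rangle=\kappa\big(s,t;\,|\psi(s)|^2+|\psi(t)|^2-2\psi(s)^\top P_E\psi(t)\big).\tag{3.2}$$

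**Proposition 3.1.** *Assume (3.1) and $\dim E\le h$, where $h\geq1$. Then the vectors $\Pi_EY(s_1),\dots,\Pi_EY(s_N)$ all lie within $\varepsilon$ of a subspace of dimension at most $h\exp\{O(\sqrt{\Lambda\log2h})\}$.*

This is the central estimate. It is proved in Appendix B and does not use planarity. Planarity enters through the following auxiliary result, proved in Appendix C.

**Proposition 3.2.** *In $n\Lambda^{O(1)}$ expected operations one can compute a matrix $\mathbf\Psi$ with at most $k=\Lambda^{O(1)}$ nonzero entries per row and $(1-\varepsilon)\mathbf G\preceq\mathbf\Psi\mathbf\Psi^\top\preceq(1+\varepsilon)\mathbf G$.*

### 3.3 Examples

Suppose that the edge lengths of $H$ lie in $[n^{-c},n^c]$ in some unit, and that $\varepsilon\ge n^{-c}$, with $c$ fixed. Resistance distances between distinct vertices then lie in $[n^{-c-1},n^{c+1}]$.

**Example 3.1.** For $\varphi(d)=e^{-\lambda d}$, we have $1-\varphi(d)\ge\frac12\min(1,\lambda d)$. Hence $M=n^{o(1)}$, uniformly in $\lambda\ge n^{-c}$.

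**Example 3.2.** For (II) with $F$ concentrated at $1$, we have $1-\kappa(s,s;d)\ge\frac14\min(1,d/a(s))$. Hence $M=n^{o(1)}$ for every $a$ with values in $[n^{-c},n^c]$, continuous or not.

## 4 Simulation and inference

### 4.1 Simulation

**Theorem 4.1.** *In the setting of Theorem 3.1, one can compute in at most $nM$ expected operations a matrix $\mathbf\Phi$, with at most $M$ nonzero entries per row, such that $\mathcal N(0,\mathbf\Phi\mathbf\Phi^\top)$ is within total variation distance $\varepsilon$ of $\mathcal N(0,\mathbf\Sigma)$. Each realization then costs at most $NM$ operations.*

See Appendix D. The error bound passes to anything generated from the simulated vector, including a log Gaussian Cox process discretized at the sites.

### 4.2 Likelihood and kriging

Let $\mathbf\Sigma_*$ be $\mathbf\Sigma$ plus a nonnegative diagonal matrix, possibly zero, which represents measurement error.

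**Theorem 4.2.** *In the setting of Theorem 3.1, there is a randomized algorithm that uses at most $n^{3/2}M$ expected operations and succeeds with probability at least $1-\varepsilon$. On success, it returns the determinant and a factorization of a symmetric matrix $\mathbf\Sigma^\circ$ with*
$$(1-\varepsilon/N)\mathbf\Sigma_*\preceq\mathbf\Sigma^\circ\preceq(1+\varepsilon/N)\mathbf\Sigma_*.$$
*Each linear system in $\mathbf\Sigma^\circ$ can then be solved in at most $nM$ operations.*

See Appendix E. The theorem gives both terms of the Gaussian log-likelihood: $\log\det\mathbf\Sigma_*$ with additive error at most $2\varepsilon$, and $y^\top\mathbf\Sigma_*^{-1}y$ with relative error at most $2\varepsilon/N$. Solutions of the kriging equations have the same relative error in the norm defined by $\mathbf\Sigma_*$.

## 5 Discussion

Under polynomial scale ratios, models (I) and (II) can be simulated at almost linear cost, although they are generally not Markov. Their likelihood can be evaluated with the exponent of sparse Cholesky factorization on planar graphs.

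These are asymptotic results. The constants are large, rounding errors are not analyzed, and we do not claim a practical gain at present data sizes. The proofs use planarity, so networks with bridges or tunnels are not covered. Whether the likelihood can also be evaluated in $n^{1+o(1)}$ operations is left open.

## Appendices

## A Proof of Theorem 3.1

Take $\mathbf\Psi$ from Proposition 3.2 with accuracy $\varepsilon/2$. By (2.3), the Gram matrix $[\langle Y(s_i),Y(s_j)\rangle]$ is entrywise within $\varepsilon/2$ of $\mathbf\Sigma$. We split it into positive semidefinite terms of small numerical rank, so that each site occurs in few terms.

**Splitting.** Let $\mathcal Z$ index the columns of $\mathbf\Psi$. For $\mathcal A\subset\mathcal Z$, write $\Pi_{\mathcal A}$ for the projection associated with the coordinate subspace $\mathbb R^{\mathcal A}$. Then $\Pi_{\mathcal A}\Pi_{\mathcal B}=\Pi_{\mathcal A\cap\mathcal B}$. For $\mathcal M\subset\mathcal A$, define the orthogonal projection
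$$\Pi_{\mathcal M,\mathcal A}=\Pi_{\mathcal A}\prod_{z\in\mathcal M}(I-\Pi_{\mathcal Z\setminus\{z\}})=\sum_{\mathcal B\subset\mathcal M}(-1)^{|\mathcal B|}\Pi_{\mathcal A\setminus\mathcal B}.\tag{A.1}$$
Let $\mathcal S_{\mathcal M}$ be the set of sites with $\psi_z(s)\ne0$ for all $z\in\mathcal M$. If $\psi_z(s)=0$, then $Y(s)$ does not depend on $\xi_z$. Thus $\Pi_{\mathcal M,\mathcal A}Y(s)=0$ for $s\notin\mathcal S_{\mathcal M}$.

Put $\beta=\exp(\Lambda^{1/3})$. Given a pair $(\mathcal M,\mathcal A)$ with $\mathcal S_{\mathcal M}\neq\emptyset$, let $\mathcal H$ consist of the coordinates in $\mathcal A$ that are nonzero on at least a fraction $1/\beta$ of $\mathcal S_{\mathcal M}$. Then $\mathcal M\subset\mathcal H$ and $|\mathcal H|\le k\beta$. List $\mathcal A\setminus\mathcal H$ as $z_1,z_2,\dots$ and set $\mathcal A_j=\mathcal H\cup\{z_1,\dots,z_j\}$. Telescoping the differences $\Pi_{\mathcal A_j}-\Pi_{\mathcal A_{j-1}}$ gives
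$$\Pi_{\mathcal M,\mathcal A}=\Pi_{\mathcal M,\mathcal H}+\sum_j\Pi_{\mathcal M\cup\{z_j\},\mathcal A_j}.$$

Start from $(\emptyset,\mathcal Z)$, for which the projection is the identity. Keep the first term and apply the same rule to the others, discarding those with no sites. Each step divides the number of sites by at least $\beta$, so $|\mathcal M|\le\Lambda^{2/3}$ throughout. At each step a site passes to at most $k$ new pairs.

The Gram matrix is therefore a sum of positive semidefinite matrices
$$\big[\langle\Pi_{\mathcal M,\mathcal H}Y(s),Y(t)\rangle\big]_{s,t\in\mathcal S_{\mathcal M}},\tag{A.2}$$
extended by zero, and each site occurs in at most $M_1=(k+1)^{\Lambda^{2/3}}$ of them. By (A.1) and (3.2), each entry of (A.2) is real and requires $2^{|\mathcal M|}$ evaluations of $\kappa$. The sets $\mathcal A$ need not be stored in full: for each site of $\mathcal S_{\mathcal M}$ we record its at most $k$ nonzero coordinates in $\mathcal A$.

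**Factoring the terms.** Let $\varepsilon'=\varepsilon/(4M_1)$, which is $e^{-O(\Lambda)}$. The vectors $\Pi_{\mathcal M,\mathcal H}Y(s)$ have norm at most one and are images of $\Pi_{\mathcal H}Y(s)$ under a projection. By Proposition 3.1 with $h=k\beta$, they lie within $\varepsilon'$ of a subspace of dimension $R=\exp\{O(\Lambda^{2/3})\}$.

Run Cholesky elimination on (A.2), always pivoting on the largest remaining diagonal entry. Stop when that entry is at most $2\varepsilon'$. The following argument, in the spirit of DeVore et al. (2013), shows that fewer than $2R$ steps are made.

Otherwise, the Gram determinant of the first $2R$ pivot vectors would exceed $(2\varepsilon')^{2R}$. The largest $R$ eigenvalues of that Gram matrix sum to at most $2R$, and the remaining $R$ sum to at most $2R\varepsilon'^2$. By the arithmetic–geometric mean inequality, the determinant is at most $2^R(2\varepsilon'^2)^R=(2\varepsilon')^{2R}$, a contradiction.

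The remainder is positive semidefinite, so all its entries are bounded by $2\varepsilon'$ in absolute value. Let $\mathbf\Phi$ collect the Cholesky columns of all the terms. Each row has at most $2RM_1$ nonzero entries, and the total error is at most $\varepsilon/2+2\varepsilon'M_1=\varepsilon$. The cost is $nM_1R^2\,2^{\Lambda^{2/3}}\Lambda^{O(1)}\le nM$. ∎

## B Proof of Proposition 3.1

Write $\psi(s)=x_s+y_s$, with $x_s\in E$ and $y_s\perp E$. Then $\Pi_EY(s)=g_\theta(s)v_{\lambda_\theta}(s)$, where
$$v_\lambda(s)=e^{-\lambda|y_s|^2}\exp\big\{\mathrm i\sqrt{2\lambda}\,x_s^\top\xi\big\}.$$
Say that a function has *rank* at most $R$ if it is a sum of $R$ products of a function of $s$ and a function of the other variables. Rank bounds add under sums and multiply under products. It suffices to find an approximation of the stated rank with error $O(e^{-\Lambda})$ at every site.

**Step 1: the packing inequality.** Fix $\lambda_0,\delta>0$ and call a site *active* if $\lambda_0|y_s|^2\le\Lambda$. Suppose that $q$ active sites satisfy $\lambda_0|x_s-x_t|^2\ge\delta^2$ pairwise. We claim that
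$$q\le1+3h(1+4\Lambda/\delta^2).\tag{B.1}$$

Let $c_{st}$ be the conductances in (2.1) for these sites. By (3.1), $\mathbf\Psi^\top\mathbf L\mathbf\Psi\preceq\frac32\mathbf I$. Apply the first part of (2.1) to $u=\mathbf\Psi e$ and sum over an orthonormal basis of vectors $e$ of $E$. This gives
$$\sum c_{st}|x_s-x_t|^2\le3h/2.$$
Moreover, $|y_s-y_t|^2\le4\Lambda/\lambda_0\le(4\Lambda/\delta^2)|x_s-x_t|^2$. Foster's identity and (3.1) now yield
$$\frac{q-1}2\le\sum c_{st}|\psi(s)-\psi(t)|^2\le\Big(1+\frac{4\Lambda}{\delta^2}\Big)\frac{3h}2,$$
which is (B.1).

**Step 2: the range $\lambda_0\le\lambda\le2\lambda_0$.** At inactive sites $|v_\lambda(s)|\le e^{-\Lambda}$, and we approximate by zero. At active sites $\lambda|y_s|^2\le2\Lambda$. A Taylor polynomial of degree $O(\Lambda)$ therefore approximates $e^{-\lambda|y_s|^2}$ within $e^{-\Lambda}$, and it has rank $O(\Lambda)$.

For the other factor, put
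$$p=\big\lceil\sqrt{\Lambda/\log2h}\,\big\rceil,\qquad\delta=\tfrac12e^{-\Lambda/p}.$$
Choose a maximal set of active sites separated as in Step 1. Assign each active site $s$ to a member $s_0$ of this set with $\lambda_0|x_s-x_{s_0}|^2<\delta^2$. Then
$$\exp\{\mathrm i\sqrt{2\lambda}\,x_s^\top\xi\}=\exp\{\mathrm i\sqrt{2\lambda}\,x_{s_0}^\top\xi\}\,e^{\mathrm iZ},\qquad Z=\sqrt{2\lambda}\,(x_s-x_{s_0})^\top\xi,$$
where $Z$ is centered normal with variance at most $4\delta^2$. Replace $e^{\mathrm iZ}$ by its Taylor polynomial of degree $p-1$. The error in $L^2(\mathrm P)$ is at most
$$(2\delta)^p\sqrt{(2p-1)!!}\,/\,p!\le(2\delta)^p=e^{-\Lambda}.$$

The polynomial involves at most $(h+1)^{p-1}$ monomials in $x_s-x_{s_0}$. Both $(h+1)^{p-1}$ and $\delta^{-2}$ are at most $\exp\{O(\sqrt{\Lambda\log2h})\}$. Summing over the centers with (B.1) gives total rank at most $h\exp\{O(\sqrt{\Lambda\log2h})\}$.

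**Step 3: extreme values of $\lambda$.** If $\lambda\le e^{-2\Lambda}/\varrho$, then
$$\|v_\lambda(s)-1\|_{L^2(\mathrm P)}\le\sqrt{2\lambda}\,|\psi(s)|\le\sqrt3e^{-\Lambda},$$
so rank one suffices.

If $\lambda\ge16\Lambda$, use Step 1 with $\lambda_0=16\Lambda$. Active sites have $|y_s|^2\le1/16$, so distinct active sites have $|x_s-x_t|^2\ge\frac12-\frac14$. By (B.1) with $\delta^2=4\Lambda$, there are at most $1+6h$ of them. Keep $v_\lambda$ at these sites and use zero elsewhere.

The remaining values of $\lambda$ are covered by $O(\Lambda)$ ranges as in Step 2. We obtain an approximation $\tilde v$ of the stated rank, whose $L^2(\mathrm P)$ error is $O(e^{-\Lambda})$ uniformly in $s$ and $\lambda$.

**Step 4: the factor $g_\theta$.** In case (I) it has rank one. In case (II), divide the sites into $O(\Lambda)$ groups on which $a_0\le a(s)\le2a_0$. On one group,
$$g_\theta(s)=a(s)^{1/4}e^{-ua_0}e^z,\qquad z=u[a_0-a(s)/2]\in[0,ua_0/2].$$
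Truncating the series of $e^z$ after $j$ terms leaves at most $(2/3)^je^{3z/2}$. The error in $g_\theta(s)$ is thus at most $(2/3)^ja(s)^{1/4}e^{-ua_0/4}$, whose $L^2(\mu)$ norm is at most $\sqrt2(2/3)^j$. Taking $j=O(\Lambda)$ gives an approximation $\tilde g$ of rank $O(\Lambda^2)$.

Finally, since $|v_\lambda|\le1$, at each site
$$\|gv-\tilde g\tilde v\|\le\|g-\tilde g\|_{L^2(\mu)}+\|\tilde g\|_{L^2(\mu)}\sup_\lambda\|v_\lambda-\tilde v_\lambda\|_{L^2(\mathrm P)}=O(e^{-\Lambda}).\qquad∎$$

## C Proof of Proposition 3.2

We use three published results.

**(F1) Planar divisions** (Frederickson, 1987; Klein et al., 2013). For $r$ between a fixed constant and $n$, the edges of a simple planar graph with $n$ vertices can be partitioned into $O(n/r)$ regions. Each region has at most $r$ vertices, of which $O(\sqrt r)$ are shared with other regions. Along a geometric sequence of values of $r$, the divisions can be chosen nested, with each region a union of $O(1)$ regions of the next finer division. They can be found in $O(n\log n)$ time.

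**(F2) Minor sparsifiers** (Li and Schild, 2018, Theorem 1.2 and Section 3). A connected weighted graph with $t$ terminals has a connected reweighted minor with $O(\eta^{-2}t\log2t)$ edges in which the terminals remain distinct. It preserves the quadratic form of the Laplacian pseudoinverse within $1\pm\eta$ on zero-sum vectors supported on the terminals. It can be found in randomized polynomial time. The guarantee can be checked, so we repeat until it holds.

**(F3) Crossings** (Hanani–Tutte theorem; Tutte, 1970). Under every continuous map of the complete graph $K_5$ into the plane, two non-adjacent edges have intersecting images.

### C.1 A multilevel square root

Let $\eta=1/(2\log_2n)$ and $r=\lceil c_1\log^6(2n)\rceil$, with $c_1$ a large constant. Put $H_0=H$.

While $H_j$ has $n_j>r$ vertices, divide it by (F1) and split each region into its connected components. Let $\mathcal T_j$ consist of $o$ and the shared vertices. Replace each region by its sparsifier (F2) on its vertices in $\mathcal T_j$, merge parallel edges and drop loops.

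The result $H_{j+1}$ is a connected minor of $H_j$, hence planar. It has $O(n_jr^{-1/2}\eta^{-2}\log2n)\le n_j/2$ vertices. The process stops at a level $J\le\log_2n$, where we put $\mathcal T_J=\{o\}$. Its expected cost is $n\Lambda^{O(1)}$.

Let $\mathbf G_j$ be the analogue of $\mathbf G$ for $H_j$. Let $\mathbf D_j$ be the inverse of the Laplacian submatrix outside $\mathcal T_j$, padded with zeros, so that $\mathbf D_J=\mathbf G_J$. Let $\mathbf P_j$ restrict a function on $H_{j+1}$ to $\mathcal T_j$ and extend it harmonically to $H_j$.

Schur complements onto $\mathcal T_j$ add over the regions. Hence the submatrices of $\mathbf G_{j+1}$ and $\mathbf G_j$ on $\mathcal T_j$ agree within $1\pm\eta$ as quadratic forms. Block inversion gives
$$(1-\eta)\mathbf G_j\preceq\mathbf D_j+\mathbf P_j\mathbf G_{j+1}\mathbf P_j^\top\preceq(1+\eta)\mathbf G_j.$$

Regard all matrices as indexed by the disjoint union of the levels, and let $\pi_0$ be the projection onto level $0$. Set
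$$\mathbf B=\sum_{j=0}^J\mathbf P_0\cdots\mathbf P_{j-1}\mathbf D_j^{1/2}=\pi_0(\mathbf I+\mathbf P_0)\cdots(\mathbf I+\mathbf P_{J-1})\sum_j\mathbf D_j^{1/2}.$$
Iterating the preceding inequality gives $\frac12\mathbf G\preceq\mathbf B\mathbf B^\top\preceq2\mathbf G$.

Truncating the binomial series of $x^{-1/2}$ about $2$ gives a polynomial $f$ of degree $O(\Lambda)$ with $|xf(x)^2-1|\le\varepsilon$ on $[1/2,2]$. By the spectral theorem, $\mathbf R=f(\mathbf B\mathbf B^\top\mathbf L)\mathbf B$ satisfies
$$(1-\varepsilon)\mathbf G\preceq\mathbf R\mathbf R^\top\preceq(1+\varepsilon)\mathbf G.\tag{C.1}$$

### C.2 Decomposition into low-rank pieces

The *blocks* of level $j$ are the single vertices of $\mathcal T_j$ and the components of $H_j-\mathcal T_j$. Each has at most $r$ vertices. Form a graph $W$ on the blocks of all levels as follows.

- Two blocks of level $j$ are adjacent if an edge of $H_j$ joins them.
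- A block $Q$ of level $j$ is adjacent to each block of level $j+1$ that contains a vertex of $\mathcal T_j$ lying in or next to $Q$.

The graph $W$ has $O(n)$ nodes and edges. The *footprint* of a block is the connected set of vertices of $H$ contracted into it. Adjacent blocks have footprints with connected union. The footprint of a block meets those of at most $p=(J+1)r$ blocks of the same or a higher level.

A matrix is *local* if its nonzero entries join equal or adjacent blocks. The matrices $\mathbf L$, $\mathbf D_j^{1/2}$, $\mathbf P_j$ and $\pi_0$ are local and have $O(nr)$ nonzero entries. Hence both $\mathbf R$ and $\mathbf R\mathbf R^\top$ are sums of at most $\ell$ products of at most $\ell$ local matrices of this sparsity, with $\ell=\Lambda^{O(1)}$.

**Lemma C.1.** *Let $\mathbf S$ be $\mathbf R$ or $\mathbf R\mathbf R^\top$, and let $\mathcal Y$ be a nonempty set of blocks. In $n\Lambda^{O(1)}$ operations one can construct a rooted tree with at most $D=O(\log n)$ generations, and sets of blocks $U_\tau,C_\tau$ and matrices $\mathbf S_\tau$ for its nodes, such that the following hold with $k_0=\Lambda^{O(1)}$.*

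1. *$\mathbf S=\sum_\tau\mathbf S_\tau$ on the rows in $\mathcal Y$. Each $\mathbf S_\tau$ is given as a sum of at most $k_0$ rank-one matrices supported on $U_\tau\times C_\tau$.*
2. *The root has $C_\tau=W$. The sets $C$ of the children of $\tau$ are disjoint subsets of $C_\tau$.*
3. *Every $U_\tau$ meets $\mathcal Y$, and each block lies in at most $k_0$ of the sets $U_\tau$.*

The proof combines ball growing (Awerbuch and Peleg, 1990), the separator strategy of Plotkin et al. (1994), and a crossing argument of the kind used by Biswal et al. (2010).

*Proof.* Let $\pi_U$ project onto the coordinates in a set $U$ of blocks. Define $\mathbf S^U$ by inserting $\pi_U$ before, between and after all local factors. Its entries are sums over walks of length at most $\ell$ that stay in $U$. This has two consequences.

- (a) For $X\subset U$, the difference $\mathbf S^U-\mathbf S^{U\setminus X}$ is an explicit sum of at most $\ell(\ell+1)r|X|$ rank-one matrices. To see this, replace $\pi_U$ by $\pi_{U\setminus X}$ one occurrence at a time.
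- (b) The columns of $\mathbf S^U$ in a block $Q$ are unchanged if $U$ is replaced by a subset containing the ball of radius $\ell$ about $Q$ in $W[U]$.

*The splitting procedure.* Put
$$n'=|W|,\quad D=1+\lceil\log_{10/9}n'\rceil,\quad b=1+\log_2(2n'),\quad\delta=1/(2Db).$$
Every block has a weight $w$, initially $1$ and shared by the whole construction. An integer $T$ is fixed below. The root is $(W,W)$.

To split a pair $(U,C)$, start with $X=\emptyset$. An *attempt* sets $U'=U\setminus X$ and repeats the following steps until $U'$ is empty.

- Pick a block of $U'$, and let $B_i$ be its ball of radius $i$ in $W[U']$. Take the least $i\in\{0,2\ell,4\ell,\dots\}$ with $w(B_{i+2\ell})\le(1+\delta)w(B_i)$.
- Create a child whose first set is $B_{i+2\ell}$ and whose second set consists of the still unassigned blocks of $C\cap B_{i+\ell}$.
- Double the weights on the *shell* $B_{i+2\ell}\setminus B_i$, and remove the *core* $B_i$ from $U'$.

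If some $B_{i+2\ell}$ contains more than $9/10$ of $U\cap\mathcal Y$, the attempt fails, and we undo its children and weight changes. Take a breadth-first tree of that ball. Call a block *heavy* if its subtree contains at least a fraction $1/T$ of $U\cap\mathcal Y$. Add the heavy blocks to $X$ and make a new attempt.

After a successful attempt, discard the children whose first set misses $\mathcal Y$, and split the others in turn. There are at most $D$ generations.

*The total weight never exceeds $2n'$.* Suppose this holds before a step. Then every block has been in at most $b-1$ shells. It therefore lies in at most $b$ sets $U_\tau$ per generation, and in at most $Db$ cores, including the current one. Each step adds at most $\delta$ times the weight of its core. The total added weight is thus at most $\delta Db\cdot2n'=n'$, which proves the claim.

It follows that each block lies in at most $Db$ sets $U_\tau$, and that all balls have radius at most an integer $\rho=O(\ell\log^3(2n'))$.

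*Fewer than $T=541(2\rho+1)p$ attempts fail.* Suppose that $T$ attempts fail, and consider their trees. By Markov's inequality, at least $7/10$ of the blocks of $U\cap\mathcal Y$ lie in at least $2T/3$ trees. Call this set $\mathcal Y^*$. Any two of its members share at least $T/3$ trees.

Choose five independent uniform members of $\mathcal Y^*$. Join each pair by its path in an independently and uniformly chosen common tree. A fixed block is heavy in at most one tree, so its subtree fractions sum to at most $2$. It therefore lies on the path of a given pair with probability at most
$$\frac3T\cdot\frac2{0.7}\cdot2<\frac{18}T.$$

Paths for disjoint pairs of indices are independent, and each has at most $2\rho+1$ blocks. If their footprints meet, then a block of one meets a block of the other of the same or a higher level. This has probability at most $2(2\rho+1)p\cdot18/T<1/15$.

There are fifteen such pairs of paths, so with positive probability none of them meet. Choose a vertex in each of the five footprints and join these vertices inside the footprints of the paths. This maps $K_5$ into $H$ with non-adjacent edges disjoint, contradicting (F3).

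Each tree has at most $(\rho+1)T$ heavy blocks. Consequently $|X|\le(\rho+1)T^2=\Lambda^{O(1)}$.

*The decomposition.* Consider the successful attempt and a block $Q\in C\setminus X$. Its $\ell$-ball in $W[U\setminus X]$ remains intact until a core first meets it. The block $Q$ is assigned at exactly that step, and its ball then lies in $B_{i+2\ell}$. By (b), summing over all children $(U_i,C_i)$,
$$\mathbf S^U\pi_C=(\mathbf S^U-\mathbf S^{U\setminus X})\pi_C+\sum_i\mathbf S^{U_i}\pi_{C_i}.$$
Define $\mathbf S_\tau$ as the first term on the right and use (a). Discarded children contribute nothing to rows in $\mathcal Y$. This proves 1–3.

The work at $\tau$ consists of $\Lambda^{O(1)}$ passes over the edges and matrix entries incident to $U_\tau$. Property 3 then gives the cost. ∎

### C.3 An orthogonal change of basis

Apply Lemma C.1 with $\mathbf S=\mathbf R$ and $\mathcal Y=W$. We use the wavelet construction of Alpert et al. (1993).

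Embed the nonempty sets $C_\tau$ in a binary tree of sets of depth $D'=O(\log^2n)$, in which two children partition their parent. For a set $\gamma$ in this tree, consider the right vectors of the rank-one terms of all $\mathbf S_\tau$ with $C_\tau\supset\gamma$. Let $V_\gamma$ be the span of their restrictions to $\gamma$, so that $\dim V_\gamma\le Dk_0$.

If $\gamma$ has children $\gamma'$ and $\gamma''$, then $V_\gamma\subset V_{\gamma'}\oplus V_{\gamma''}$. Let $Z_\gamma$ be the orthogonal complement of $V_\gamma$ in this sum. Vectors in $V_{\rm root}$, or in the space $Z$ of a strict ancestor of $\gamma$, restrict on $\gamma$ to vectors of $V_\gamma$. Hence $V_{\rm root}$ and all the $Z_\gamma$ are mutually orthogonal. Let the columns of $\mathbf O$ be orthonormal bases of these spaces.

The row space of $\mathbf S_\tau$ lies in
$$V_{\rm root}\oplus\bigoplus_{\gamma\supsetneq C_\tau}Z_\gamma.$$
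Thus $\mathbf R\mathbf O\mathbf O^\top\mathbf R^\top=\mathbf R\mathbf R^\top$, and $\mathbf S_\tau\mathbf O$ has at most $(2D'+1)Dk_0$ nonzero columns. By property 3, each row of $\mathbf R\mathbf O$ has $\Lambda^{O(1)}$ nonzero entries.

Let $\mathbf\Psi$ consist of the level-$0$ rows of $\mathbf R\mathbf O$. The required inequality is (C.1). Since $\sum_\gamma|\gamma|$ and $\sum_\tau|U_\tau|$ are at most $n\Lambda^{O(1)}$, so is the cost of the orthogonalizations and products. ∎

## D Proof of Theorem 4.1

We first show that
$$\mathbf\Sigma\succeq(\varrho N^2)^{-1}\mathbf I.\tag{D.1}$$
Given $x\in\mathbb R^N$, choose $i$ with $x_i^2\ge|x|^2/N$. Take $o$ to be another site and $\mathbf\Psi=\mathbf G^{1/2}$, so that $\mathbf\Sigma$ is exactly the Gram matrix of the $Y(s_j)$. Let $E$ be the span of the $\psi(s_j)$ with $j\ne i$.

The squared distance from $\psi(s_i)$ to $E$ is the conditional variance $v=1/\sum_jc_{ij}$, where $c_{ij}$ are the conductances in (2.1) for the sites. Since $d_R\ge1$, Foster's identity gives $v\ge1/N$. The projection $I-\Pi_E$ annihilates $Y(s_j)$ for $j\neq i$. By (3.2),
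$$x^\top\mathbf\Sigma x\ge x_i^2\|(I-\Pi_E)Y(s_i)\|^2=x_i^2[1-\kappa(s_i,s_i;2v)].$$
The function $d\mapsto1-\kappa(s_i,s_i;d)$ is increasing and concave, vanishes at $0$, and is at least $1/\varrho$ at $1$. The bracket is therefore at least $1/(\varrho N)$, which proves (D.1).

Now apply Theorem 3.1 with accuracy $\varepsilon/(\varrho N^3)$. The eigenvalues $e_j$ of $\mathbf\Sigma^{-1/2}(\mathbf\Phi\mathbf\Phi^\top-\mathbf\Sigma)\mathbf\Sigma^{-1/2}$ satisfy $\sum e_j^2\le\varepsilon^2$. The Kullback–Leibler divergence of $\mathcal N(0,\mathbf\Phi\mathbf\Phi^\top)$ from $\mathcal N(0,\mathbf\Sigma)$ is
$$\tfrac12\sum_j[e_j-\log(1+e_j)]\le\varepsilon^2/2.$$
Pinsker's inequality gives the total variation bound. A realization is $\mathbf\Phi$ times a standard normal vector. ∎

## E Proof of Theorem 4.2

**Lemma E.1.** *Let $\Omega$ be a set of sites and $\Omega^c$ the remaining sites. Suppose that every path from $\Omega$ to $\Omega^c$ meets a nonempty vertex set $\Gamma$. Then $\mathbf\Sigma[\Omega,\Omega^c]$ is entrywise within $\varepsilon$ of a matrix of rank at most $|\Gamma|M$.*

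*Proof.* Choose $o\in\Gamma$, take $\mathbf\Psi=\mathbf G^{1/2}$, and let $E$ be the span of $\{\psi(v):v\in\Gamma\}$. The Green function killed on $\Gamma$ vanishes between $s\in\Omega$ and $t\in\Omega^c$. Equivalently,
$$\psi(s)^\top\psi(t)=\psi(s)^\top P_E\psi(t).\tag{E.1}$$

Construct $\mathbf R$ in (C.1) with accuracy $\varepsilon'$, so that $\mathbf R\mathbf R^\top$ is entrywise within $\varepsilon'\varrho$ of $\mathbf G$. Apply Lemma C.1 to $\mathbf R\mathbf R^\top$, with $\mathcal Y$ the level-$0$ blocks meeting $\Gamma$. By property 3, the tree has at most $|\Gamma|k_0$ nodes. Group the sites according to the deepest $\tau$ for which $C_\tau$ contains their block. Within a group, the columns $(\mathbf R\mathbf R^\top)[\Gamma,s]$ span a space of dimension at most $Dk_0$.

Put $\Gamma'=\Gamma\setminus\{o\}$. The vector $P_E\psi(s)$ is the image of $\mathbf G[\Gamma',s]$ under a linear map into $E$ of norm
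$$\|\mathbf G[\Gamma',\Gamma']^{-1}\|^{1/2}\le\|\mathbf L\|^{1/2}\le\sqrt{2n},$$
because all conductances are at most one. Hence each group has a subspace $E'\subset E$ of dimension at most $Dk_0$ such that
$$|P_E\psi(s)-P_{E'}\psi(s)|\le2n\varrho\varepsilon'$$
for all its sites.

Use (E.1), (3.2) and (2.3), together with $d_R(s,t)\ge1$ and $|\psi(t)|\le\sqrt\varrho$. For $\varepsilon'=\varepsilon/(8n\varrho^{3/2})$, they show that
$$|\mathbf\Sigma(s,t)-\langle\Pi_{E'}Y(s),Y(t)\rangle|\le\varepsilon/2$$
whenever $s\in\Omega$ belongs to the group and $t\in\Omega^c$. By Proposition 3.1 with accuracy $\varepsilon/2$, the rows of each group are within $\varepsilon$ of a matrix of rank at most $M$. Summing over the groups proves the lemma. ∎

The remainder is randomized hierarchical compression and elimination, as in Martinsson (2011) and Chandrasekaran et al. (2006).

**The hierarchy.** Take nested divisions of $H$ from (F1), and assign each site to one finest region containing it. This gives a tree of site sets with $O(\log n)$ scales. At scale $r$ there are $O(n/r)$ sets $\Omega$. Each has $O(1)$ children and is separated from $\Omega^c$ by $O(\sqrt r)$ vertices.

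Fix $\varepsilon'=e^{-c_2\Lambda}$, with $c_2$ a large constant. Let $\tilde{\mathbf\Sigma}$ be the matrix $\mathbf\Phi\mathbf\Phi^\top$ of Theorem 3.1 at accuracy $\varepsilon'$, plus the diagonal matrix $\mathbf\Sigma_*-\mathbf\Sigma$. By Lemma E.1, $\tilde{\mathbf\Sigma}[\Omega,\Omega^c]$ is within Frobenius distance $2N\varepsilon'$ of a matrix of rank $R_r=\lceil\sqrt rM\rceil$.

**Compression.** We build matrices $\mathbf Q_\Omega$ with orthonormal columns, from the leaves upward. Let $\hat{\mathbf Q}_\Omega$ be the block diagonal matrix formed from the matrices $\mathbf Q$ of the children, or the identity at a leaf. At each scale draw a fresh standard Gaussian $N\times(2R_r+1)$ matrix $\mathbf\Xi$. Put $\mathbf Q_\Omega=\hat{\mathbf Q}_\Omega\mathbf T_\Omega$, where $\mathbf T_\Omega$ is an orthonormal basis for the range of
$$\mathbf A_\Omega\mathbf\Xi[\Omega^c,\cdot],\qquad\mathbf A_\Omega=\hat{\mathbf Q}_\Omega^\top\tilde{\mathbf\Sigma}[\Omega,\Omega^c].$$

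By Halko et al. (2011, Theorem 10.5), projecting a matrix onto the range of its product with $2R+1$ Gaussian vectors has expected Frobenius error at most $\sqrt2$ times the best rank-$R$ error. Conditionally on the finer scales, therefore,
$$\mathrm E\|(\mathbf I-\mathbf T_\Omega\mathbf T_\Omega^\top)\mathbf A_\Omega\|_F\le3N\varepsilon'.$$
The projection $\mathbf I-\mathbf Q_\Omega\mathbf Q_\Omega^\top$ is the sum of $\hat{\mathbf Q}_{\Omega'}(\mathbf I-\mathbf T_{\Omega'}\mathbf T_{\Omega'}^\top)\hat{\mathbf Q}_{\Omega'}^\top$ over the subtree of $\Omega$. Since $\Omega^c\subset(\Omega')^c$, it follows that
$$\mathrm E\|(\mathbf I-\mathbf Q_\Omega\mathbf Q_\Omega^\top)\tilde{\mathbf\Sigma}[\Omega,\Omega^c]\|_F\le n^{O(1)}\varepsilon'.$$

Define $\mathbf\Sigma^\circ$ by replacing each block of $\tilde{\mathbf\Sigma}$ between distinct siblings $\Omega,\Omega'$ with
$$\mathbf Q_\Omega\mathbf Q_\Omega^\top\,\tilde{\mathbf\Sigma}[\Omega,\Omega']\,\mathbf Q_{\Omega'}\mathbf Q_{\Omega'}^\top.$$
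Then $\mathrm E\|\mathbf\Sigma^\circ-\mathbf\Sigma_*\|_F\le n^{O(1)}\varepsilon'$. For large $c_2$, Markov's inequality and (D.1) give the stated approximation with probability at least $1-\varepsilon$.

Only the matrices $\mathbf T_\Omega$ are stored. Applying all the $\hat{\mathbf Q}_\Omega$ of one scale, or their transposes, to a vector costs $\sum_rO(n/r)R_r^2\le nM$. The same bound holds for a product with $\tilde{\mathbf\Sigma}$ or with its block diagonal part at that scale. Thus $O(R_r)$ such products yield all the sketches and all the matrices $\hat{\mathbf Q}_\Omega^\top\tilde{\mathbf\Sigma}[\Omega,\Omega]\hat{\mathbf Q}_\Omega$ of scale $r$. The latter contain the compressed sibling blocks. These products cost at most $n^{3/2}M$ in total.

**Elimination.** Because the bases are nested, the columns of $\mathbf\Sigma^\circ[\Omega,\Omega^c]$ lie in the range of $\mathbf Q_\Omega$. Proceed from the leaves upward. At $\Omega$, the surviving coordinates are those of $\hat{\mathbf Q}_\Omega$. Rotate them by an orthogonal completion $[\mathbf T_\Omega,\mathbf T_\Omega^\perp]$.

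The coordinates of $\mathbf T_\Omega^\perp$ are coupled to nothing outside $\Omega$, so eliminating them alters only the diagonal block of $\Omega$. At the root, eliminate all remaining coordinates. On success $\mathbf\Sigma^\circ$ is positive definite, so the pivots are positive and their product is $\det\mathbf\Sigma^\circ$.

The dense work, including the orthogonalizations, is $\sum_rO(n/r)R_r^3\le n^{3/2}M$. A subsequent solve costs $\sum_rO(n/r)R_r^2\le nM$. ∎
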